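\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,cite,url,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbf{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\thit}{t_{\mathrm{hit}}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{\LARGE \bf How Deterministic Is Deterministic Sequencing?\\ The Extremal Law of Exploration Times in Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deterministic Sequencing of Exploration and Exploitation (DSEE) algorithm for reinforcement learning stops exploring when a random walk has met a quota of visits, so its schedule is random. We determine how random it can be. For every finite irreducible Markov chain and every monotone quota, the completion time is dominated in the convex order by a compound Poisson variable with the same mean $m$ and exponential jumps of mean $h$, where $h$ is one plus the maximal expected hitting time. Two-state Markov decision processes attain this law in the limit. In particular, the variance is at most $2hm$, and the square root of the completion time has Gaussian tails, with optimal constants. For cover times, this gives a sharp counterpart of Zhai's concentration theorem that does not need reversibility. The bounds extend to adversarial interruptions and yield a DSEE calendar that can be fixed in advance.
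\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent that serves people, or works alongside other agents, is easier to plan around if it says when it will explore. Deterministic Sequencing of Exploration and Exploitation (DSEE) achieves this in multi-armed bandits by reserving predetermined time slots for exploration~\cite{vakili}. Gupta and Srivastava~\cite{gupta} carried the idea to Markov decision processes (MDPs). Their algorithm alternates between uniformly random actions and a robust policy, and they motivate it by announced exploration and by coordination among agents.

In an MDP, however, the agent cannot choose the state that it samples. The $j$-th exploration epoch in~\cite{gupta} lasts until every state-action pair has been observed a prescribed number of times. The quotas are deterministic, but the dates on which they are met are not. This raises the question that we study: \emph{over all MDPs, how unpredictable can the DSEE calendar be?}

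The usual way to control such a date is to treat each pair separately, using mixing times~\cite{chung,gupta} or hitting times~\cite{peng}, and then take a union bound. The resulting window grows with the logarithm of the number of pairs and can be wider than the mean itself. The date is a multiple cover time of a Markov chain that is generally not reversible. Its mean is estimated by Chan, Ding and Li~\cite{chan}, and its monotonicity under speeding up the chain is studied by Holmes and Peres~\cite{holmes}.

Fluctuation bounds that are free of the number of states are known for the ordinary cover time, where the quota is one visit. Write $t_{\mathrm{cov}}$ for its expectation and $\thit$ for the maximal expected hitting time. Aldous~\cite{aldous91} proved a weak law of large numbers when $\thit/t_{\mathrm{cov}}\to0$. The strongest general result we know of is due to Zhai~\cite{zhai}, building on~\cite{dlp,ding}. It shows that deviations of order $\sqrt{\ell\,\thit t_{\mathrm{cov}}}+\ell\,\thit$ have probability at most $Ce^{-c\ell}$, for unspecified universal constants. The proof goes through the Gaussian free field, which also identifies the center of the distribution, and it requires reversibility.

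We find the worst-case distribution itself. Let $m$ be the expected completion time and let $h=1+\thit$. No completion time is more variable than a sum of $\mathrm{Poisson}(m/h)$ independent exponential delays of mean $h$, and some are asymptotically just as variable.

Our starting point is a lemma of Aldous~\cite[Lemma 1]{aldous16}, which bounds the variance of a stopping time whose expected remaining duration never increases. Cover times violate that hypothesis, and Aldous remarks that their concentration does not seem to follow easily from his method~\cite[Section 5(b)]{aldous16}. We observe that the expected remaining duration stays in a corridor of width $\thit$ whose floor is predictable and never rises. A potential with the tangent-line form of the Az\'ema--Yor martingales~\cite{azema} turns this into an exact comparison. Convex comparison with an extremal law is a classical route to tail bounds; see~\cite{bentkus} for martingales and~\cite{leon} for sums along reversible chains.

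This work makes three contributions: (i) we identify the extremal law of the completion time of a monotone quota, which gives variance and tail bounds with optimal constants; (ii) we show that an adversarial interruption costs at most one more exponential delay; and (iii) we deduce that DSEE can be run on a nearly shortest fixed calendar, without the waiting step of~\cite{gupta}.

Section~\ref{sec:setup} formulates the problem, and Section~\ref{sec:dsee} describes DSEE and two variants. Section~\ref{sec:analysis} contains the results and their proofs. Section~\ref{sec:conclusions} concludes.

\section{Background and Problem Formulation}\label{sec:setup}

Consider an MDP with states $\mc S$, actions $\mc A$ and transition probabilities $\mathbb P(s'|s,a)$. Rewards play no role in our analysis. Under uniformly random actions, the state-action pairs form a Markov chain on $\mc X=\mc S\times\mc A$ with kernel
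\[
P\big((s,a),(s',a')\big)=\mathbb P(s'|s,a)/|\mc A|.
\]
Every Markov chain arises in this way, by taking $|\mc A|=1$. We fix an arbitrary initial distribution $\nu$ on $\mc X$, and write $\E_x$ for the expectation when the chain starts at $x$ instead.

For a sequence of samples $X_0,X_1,\ldots$ in $\mc X$, let
\[
n_t(x)=|\{i<t: X_i=x\}|
\]
be the counts after $t$ samples. Thus $n_0=0$ and $n_{t+1}=n_t+e_{X_t}$, where $e_x$ is a unit vector.

\begin{definition}[\bit{Quota and completion time}]
A quota is a nonempty set $\mc Q\subset\mathbb Z_{\ge0}^{\mc X}\setminus\{0\}$ such that $v\in\mc Q$ and $w\ge v$ coordinatewise imply $w\in\mc Q$. Its completion time is
\[
\tau=\min\{t: n_t\in\mc Q\}.
\]
We write $\tau(n)$ for the completion time of the quota $\{v:\min_x v(x)\ge n\}$.
\end{definition}

DSEE uses the times $\tau(n)$, and $\tau(1)-1$ is the ordinary cover time. Other quotas include unequal sample requirements and visiting a given fraction of the pairs.

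An exploitation epoch moves the system to a new state in a manner that depends on the data. We model this by an adversary.

\begin{definition}[\bit{Run with $k$ interruptions}]
A run with $k$ interruptions is a sequence of proposals $\tilde X_t$ and samples $X_t$, both adapted to a filtration $(\mc F_t)_{t\ge0}$, such that
\[
\tilde X_0\sim\nu,\qquad \Prb(\tilde X_{t+1}=y\,|\,\mc F_t)=P(X_t,y),
\]
and $X_t\ne\tilde X_t$ for at most $k$ values of $t$.
\end{definition}

The adversary sees the past and the current proposal, and may replace up to $k$ proposals by any pairs. A run with $k=0$ is the Markov chain itself. Throughout, $m$ denotes the expected completion time of this \emph{uninterrupted} run. We seek the best possible bounds on the spread of $\tau$ around $m$.

\section{DSEE Algorithm and Its Calendar}\label{sec:dsee}

We make the same assumptions as~\cite{gupta}:
\begin{enumerate}
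\item[(A1)] $\mc S$ and $\mc A$ are finite.
\item[(A2)] The state process is irreducible under uniformly random actions.
\end{enumerate}
Then $P$ is irreducible, though it may be periodic and non-reversible. Let $\phi$ be its stationary distribution and $\phi_{\min}=\min_x\phi(x)$. With $T_y=\min\{t\ge0:X_t=y\}$, set
\[
\thit=\max_{x,y\in\mc X}\E_xT_y,\qquad h=1+\thit .
\]

\begin{algorithm}
\caption{DSEE with exploration rule W, N or F}\label{alg}
\textbf{Input:} quotas $U_j$, exploitation lengths $\beta_j$, and, for rule F, budgets $B_j$
\begin{algorithmic}[1]
\For{epoch $j=1,2,\ldots$}
\If{rule W, $j\ge2$ and some count is below $U_j$}
\State Play uniform actions, without recording them, until the state is $s^{\mathrm{end}}$
\EndIf
\State Play and record uniform actions until
\Statex \hspace{2.5em} (W, N) every count is at least $U_j$, or
\Statex \hspace{2.5em} (F) the counts sum to $B_j$
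\State $s^{\mathrm{end}}\leftarrow$ current state
\State Exploit for $\beta_j$ steps, without recording
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg}, $(U_j)$ and $(B_j)$ are deterministic nondecreasing sequences of positive integers, and counts accumulate across epochs. Rule W (wait) is the rule of~\cite{gupta}. It resumes recording at the state where recording last stopped, so the recorded samples form one trajectory. Rule N (no wait) omits that step. Rule F (fixed) also replaces the stopping condition by a deterministic deadline. In~\cite{gupta}, exploitation uses a robust policy, $\beta_j=\lceil\eta^j\rceil$ for some $\eta>1$, and $U_j=\Theta(j\eta^{2j/3})$. Our results allow any quotas and any exploitation policies.

Let $C_j$ be the total length of the first $j$ exploration epochs, including waits. Exploration epoch $j$ ends at time $C_j+\sum_{i<j}\beta_i$, so the $C_j$ contain all the randomness in the calendar. We compare them with
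\[
m_j=\E\,\tau(U_j),
\]
computed for the uninterrupted run in which $\nu$ is the law of the algorithm's first state-action pair.

\section{Analysis of the DSEE Calendar}\label{sec:analysis}

Let $(Y_b)_{b\ge0}$ be a compound Poisson process with jump rate $1/h$ and exponential jumps of mean $h$. Then $\E Y_b=b$, $\Var Y_b=2hb$, and
\begin{equation}\label{eq:mgf}
\E e^{\theta Y_b}=\exp\Big(\frac{b\theta}{1-\theta h}\Big),\qquad \theta<1/h .
\end{equation}
Let $\Gamma_i$ be the sum of the first $i$ terms of a further sequence of independent exponential variables of mean $h$, with $\Gamma_0=0$. The processes $Y$ and $\Gamma$ are independent of each other and of the run.

\begin{theorem}[\bit{Extremal law of the completion time}]\label{thm:main}
Let $\tau$ be the completion time of any quota in a run with $k$ interruptions, and let $\varphi:\mathbb R\to\mathbb R$ be convex.
\begin{enumerate}
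\item[(i)] If $k=0$, then
\[
\E\varphi(\tau)\le\E\varphi(Y_m).
\]
In particular, $\Var\tau\le 2hm$.
\item[(ii)] If $\varphi$ is nondecreasing, then $\E\varphi(\tau)\le\E\varphi(Y_m+\Gamma_k)$. If $\varphi$ is nonincreasing, then $\E\varphi(\tau+\Gamma_k)\le\E\varphi(Y_m)$.
\item[(iii)] For every $\ell>0$,
\begin{align}
\Prb\Big(\tau>\big(\sqrt{m+kh}+\sqrt{h\ell}\big)^2\Big)&\le e^{-\ell},\label{eq:upper}\\
\Prb\Big(\tau<\big(\sqrt m-\sqrt{h\ell}\big)_+^2-kh\Big)&\le e^{-\ell}.\label{eq:lower}
\end{align}
Outside these two events,
\begin{equation}\label{eq:window}
|\tau-m|\le2\sqrt{hm\ell}+2h(k+\ell).
\end{equation}
\end{enumerate}
\end{theorem}

For $k=0$, part (iii) says that
\[
\Prb\big(|\sqrt\tau-\sqrt m|>z\big)\le2e^{-z^2/h},\qquad z>0.
\]
The proof rests on Lemmas~\ref{lem:corridor}--\ref{lem:comparison}. For a pair $x$ and a count vector $v$, define, for the uninterrupted chain,
\begin{align*}
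F(x,v)&=\E_x\min\{t\ge0: v+n_t\in\mc Q\},\\
\underline F(v)&=\min_{x\in\mc X}F(x,v).
\end{align*}
These are finite because $\mc Q$ is nonempty and $P$ is irreducible. They vanish for $v\in\mc Q$. For $v\notin\mc Q$, the Markov property gives
\begin{equation}\label{eq:recursion}
F(x,v)=1+\sum_yP(x,y)F(y,v+e_x).
\end{equation}

\begin{lemma}[\bit{Corridor for the remaining time}]\label{lem:corridor}
The function $\underline F$ is nonincreasing, and for all $x$ and $v$,
\[
\underline F(v)\le F(x,v)\le\underline F(v)+h-1.
\]
\end{lemma}

\begin{proof}
Increasing $v$ cannot delay completion on any path. Hence $F(x,\cdot)$ and $\underline F$ are nonincreasing. Next, fix $y$. Discarding the samples taken before $T_y$ cannot hasten completion, so
\begin{multline*}
\min\{t:v+n_t\in\mc Q\}\\
\le T_y+\min\{t:v+n_{T_y+t}-n_{T_y}\in\mc Q\}.
\end{multline*}
The strong Markov property gives $F(x,v)\le\thit+F(y,v)$. Now minimize over $y$.
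\end{proof}

We next build a potential for this corridor. Call $\varphi$ \emph{regular} if it is convex and twice continuously differentiable, with $\varphi'$ and $\varphi''$ bounded. For regular $\varphi$, integers $i\ge0$, and $0\le b\le f\le b+h$, put
\begin{align*}
u_i(t,b)&=\E\varphi(t+Y_b+\Gamma_i),\qquad p=(f-b)/h,\\
\Psi_i(t,f,b)&=(1-p)\,u_i(t,b)+p\,u_{i+1}(t,b).
\end{align*}
Here $t$ stands for the elapsed time, $f$ for the expected remaining time, and $b$ for the floor of the corridor. The potential represents the floor by $Y_b$, and the excess $f-b$ by one more delay that occurs with probability $p$.

\begin{lemma}[\bit{Properties of the potential}]\label{lem:potential}
On its domain, $\Psi_i$ is affine in $f$ and has the following properties.
\begin{enumerate}
\item[(a)] $\Psi_i$ is nondecreasing in $b$.
\item[(b)] $\Psi_i(t+1,f-1,b)\le\Psi_i(t,f,b)$ for $b+1\le f\le b+h$.
\item[(c)] If $\varphi$ is nondecreasing, then $\Psi_i(t,f,b)\le\Psi_{i+1}(t,\tilde f,b)$ for all $f,\tilde f\in[b,b+h]$. If $\varphi$ is nonincreasing, the reverse inequality holds.
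\end{enumerate}
\end{lemma}

\begin{proof}
Primes denote derivatives in $t$. If $\xi$ is exponential with mean $h$, integration by parts gives $\E g(\xi)-g(0)=h\,\E g'(\xi)$ for every $g$ with a bounded continuous derivative. Also,
\[
u_i(t,b)=\sum_{r\ge0}e^{-b/h}\frac{(b/h)^r}{r!}\,\E\varphi(t+\Gamma_{i+r}).
\]
The expectations here grow at most linearly in $r$, so we may differentiate termwise. Combining the two facts, first for $\varphi$ and then for $\varphi'$, yields
\[
\partial_bu_i=\frac{u_{i+1}-u_i}{h}=u_{i+1}',\quad
\partial_bu_i'=\frac{u_{i+1}'-u_i'}{h}=u_{i+1}''.
\]
Thus $\Psi_i=u_i+(f-b)u'_{i+1}$, which is affine in $f$. By convexity, every $u_i''$ is nonnegative. Therefore
\[
\partial_b\Psi_i=(f-b)\,u''_{i+2}\ge0,
\]
which proves (a). Moreover,
\begin{align*}
(\partial_t-\partial_f)\Psi_i&=(1-p)u_i'+p\,u_{i+1}'-u_{i+1}'\\
&=-(1-p)\,h\,u''_{i+1}\le0 .
\end{align*}
Integrating along the segment from $(t,f)$ to $(t+1,f-1)$ proves (b).

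Finally, $\Psi_i$ lies between $u_i$ and $u_{i+1}$, and $\Psi_{i+1}$ lies between $u_{i+1}$ and $u_{i+2}$. If $\varphi$ is monotone, then $u_i$ is monotone in $i$ in the same direction. This proves (c).
\end{proof}

\begin{lemma}[\bit{Comparison in a descending corridor}]\label{lem:comparison}
Let $h\ge1$, let $\tau$ be a stopping time, and let $\tilde f_t,f_t,b_t$ be adapted processes such that:
\begin{enumerate}
\item[(C1)] $b_0$ is constant, $b_{t+1}$ is $\mc F_t$-measurable, and $0\le b_{t+1}\le b_t$;
\item[(C2)] $\tilde f_t,f_t\in[b_t,b_t+h-1]$, and $f_t\ne\tilde f_t$ for at most $k$ values of $t$;
\item[(C3)] $\E\tilde f_0=m$, and $\E[\tilde f_{t+1}|\mc F_t]=f_t-1$ on $\{t<\tau\}$;
\item[(C4)] $f_\tau=b_\tau=0$ on $\{\tau<\infty\}$.
\end{enumerate}
Then $\tau$ satisfies parts (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Let $\kappa_t$ count the times $r\le t$ with $f_r\ne\tilde f_r$, and let $\kappa_{-1}=0$. By (C2) and (C3), the process $f_t+t-h\kappa_t$, stopped at $\tau$, is a supermartingale with initial mean at most $m$. Hence $\E[t\wedge\tau]\le m+kh$ for all $t$, and $\tau$ is integrable.

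Suppose first that $\varphi$ is regular. Define an index $i_t$ for $t\ge-1$ as follows. In part (i), let $i_t=0$. In part (ii), let $i_t=k-\kappa_t$ for nondecreasing $\varphi$, and $i_t=\kappa_t$ for nonincreasing $\varphi$. In every case,
\begin{equation}\label{eq:interrupt}
M_t:=\Psi_{i_t}(t,f_t,b_t)\le\Psi_{i_{t-1}}(t,\tilde f_t,b_t).
\end{equation}
Indeed, the two sides agree if $f_t=\tilde f_t$, and otherwise Lemma~\ref{lem:potential}(c) applies.

Work on $\{t<\tau\}$. Since $b_{t+1}$ is $\mc F_t$-measurable, taking the conditional expectation of $\tilde f_{t+1}$ in (C2) gives
\[
b_{t+1}+1\le f_t\le b_{t+1}+h .
\]
Together with $b_{t+1}\le b_t\le f_t$, this places all the arguments below in the domain of the potential. Therefore
\begin{align*}
\E[M_{t+1}|\mc F_t]&\le\Psi_{i_t}(t+1,f_t-1,b_{t+1})\\
&\le\Psi_{i_t}(t,f_t,b_{t+1})\\
&\le\Psi_{i_t}(t,f_t,b_t)=M_t .
\end{align*}
The first line uses \eqref{eq:interrupt}, (C3) and affinity in $f$. The second uses Lemma~\ref{lem:potential}(b), and the third uses Lemma~\ref{lem:potential}(a).

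So $M_{t\wedge\tau}$ is a supermartingale. Its absolute value is at most a constant times $1+\tau$, and dominated convergence gives $\E M_\tau\le\E M_0$. By \eqref{eq:interrupt}, affinity and Lemma~\ref{lem:potential}(a),
\begin{align*}
\E M_0&\le\Psi_{i_{-1}}(0,m,b_0)\le\Psi_{i_{-1}}(0,m,m)\\
&=\E\varphi(Y_m+\Gamma_{i_{-1}}).
\end{align*}
By (C4), $M_\tau=u_{i_\tau}(\tau,0)$. In part (i), this equals $\varphi(\tau)$, and $i_{-1}=0$. For nondecreasing $\varphi$, it is at least $\varphi(\tau)$, and $i_{-1}=k$. For nonincreasing $\varphi$, it is at least $u_k(\tau,0)$, whose mean is $\E\varphi(\tau+\Gamma_k)$, and $i_{-1}=0$. This proves the three comparisons for regular $\varphi$.

A Lipschitz convex function is a uniform limit of its mollifications, which are regular. Any convex function on $\mathbb R$ is an increasing limit of maxima of finitely many supporting lines. Both approximations preserve monotonicity, so monotone convergence extends the comparisons to all convex $\varphi$. For $k=0$, the choices $\varphi(t)=\pm t$ and $\varphi(t)=(t-m)^2$ give $\E\tau=m$ and $\Var\tau\le2hm$.
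\end{proof}

\bit{Proof of Theorem~\ref{thm:main}:}
Set
\[
\tilde f_t=F(\tilde X_t,n_t),\quad f_t=F(X_t,n_t),\quad b_t=\underline F(n_t).
\]
The vector $n_{t+1}=n_t+e_{X_t}$ is $\mc F_t$-measurable, so Lemma~\ref{lem:corridor} gives (C1) and (C2). The definition of $m$ and \eqref{eq:recursion} give (C3), and $n_\tau\in\mc Q$ gives (C4). Lemma~\ref{lem:comparison} now proves (i) and (ii).

For $0\le\theta<1/h$, we have
\[
\E e^{\theta\Gamma_k}=\Big(1+\frac{h\theta}{1-\theta h}\Big)^k\le\exp\Big(\frac{kh\theta}{1-\theta h}\Big).
\]
Hence (ii) and \eqref{eq:mgf} give
\begin{equation}\label{eq:mgfupper}
\E e^{\theta\tau}\le\exp\Big(\frac{(m+kh)\theta}{1-\theta h}\Big).
\end{equation}
For $\theta\le0$, Jensen's inequality and (ii) give
\[
\E e^{\theta(\tau+kh)}\le\E e^{\theta(\tau+\Gamma_k)}\le\exp\Big(\frac{m\theta}{1-\theta h}\Big).
\]
For $\mu,t>0$, the choice $\theta=(1-\sqrt{\mu/t})/h$ has the sign of $t-\mu$ and satisfies
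\[
\frac{\mu\theta}{1-\theta h}-\theta t=-\frac{(\sqrt t-\sqrt\mu)^2}{h}.
\]
Markov's inequality with $\mu=m+kh$ proves \eqref{eq:upper}. Applied to $\tau+kh$ with $\mu=m$, it proves \eqref{eq:lower} when $h\ell<m$. When $h\ell\ge m$, the event in \eqref{eq:lower} is empty. Finally, \eqref{eq:window} follows by expanding the squares and using $\sqrt{m+kh}\le\sqrt m+\sqrt{kh}$ and $2\sqrt{k\ell}\le k+\ell$. $\hfill\blacksquare$

\smallskip
The next theorem shows that DSEE's own quotas produce the extremal law.

\begin{theorem}[\bit{Sharpness}]\label{thm:sharp}
\begin{enumerate}
\item[(i)] Fix $\lambda>0$ and any sequence of pairs $(n,A)$ of positive integers with $n+A\to\infty$. There are two-state MDPs with $A$ actions and reversible $P$ such that, for $\tau=\tau(n)$, we have $m/h\to\lambda$, and $\tau/h$ converges in law to a sum of $\mathrm{Poisson}(\lambda)$ independent unit exponentials. For each fixed $k$, suitable runs with $k$ interruptions add exactly $k$ independent unit exponentials to this limit.
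\item[(ii)] For every uninterrupted run, every quota and every $t>0$,
\[
\Prb(\tau\ge t)\le\frac{e}{1-e^{-m/h}}\,\Prb(Y_m\ge t).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $K$ be the number of uniform draws from $A$ actions needed to see each action $n$ times. The coupon collector's formula gives $\E K\ge\max\{nA,A\log A\}$, so $(A+1)/\E K\to0$. Theorem~\ref{thm:main}, applied to a one-state MDP, gives $\Var K\le2(A+1)\E K$. Thus $K/\E K\to1$ in probability.

Put $q=\lambda/\E K$, which is eventually below one, and $L=(\E K)^3$. Take $\mc S=\{0,1\}$. Under every action, let the state move from $0$ to $1$ with probability $q$, and from $1$ to $0$ with probability $1/L$. Start in state $0$ with a uniform action. The two-state chain is reversible and the actions are independent of it, so $P$ is reversible.

The mean time to reach state $0$ from state $1$ is $L$, and the mean return time to $0$ is $1+qL$. Each visit uses a given action with probability $1/A$. Hence any pair $(0,a)$ is hit in mean time at most $L+A(1+qL)$. From either state, the next visit to $1$ takes mean time at most $1+1/q$. Hence any pair $(1,a)$ is hit in mean time at most $A(1+1/q)=o(L)$. Since $\thit\ge L$ and $Aq\to0$, we obtain $h/L\to1$.

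Realize $K$ as the number of visits that state $0$ needs to meet its part of the quota. Let $J$ count the sojourns in state $1$ before the $K$-th visit to $0$. Given $K$, the variable $J$ is $\mathrm{Binomial}(K-1,q)$. Hence $\E J\to\lambda$, and $J$ converges in law to $\mathrm{Poisson}(\lambda)$. The sojourn lengths $G_1,G_2,\ldots$ are independent geometric variables of mean $L$, independent of $J$.

State $0$ meets its part of the quota after $K+\sum_{i\le J}G_i$ samples. State $1$ meets its part after at most $(1+1/q)\E K$ samples on average. Since $\tau$ is the larger of these two times,
\[
\E\Big|\tau-\sum_{i\le J}G_i\Big|\le(2+1/q)\,\E K=o(L).
\]
As $G_i/L$ converges in law to a unit exponential, both limits follow.

For the interrupted run, replace the first $k$ proposals that have state $0$ by a pair with state $1$. This places $k$ independent sojourns before a fresh copy of the run above, and it adds counts only at state $1$. The last display therefore holds with $J+k$ sojourns.

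(ii) Conditioning on the number of jumps shows that, on $(0,\infty)$, the density of $Y_m$ is proportional to $e^{-y/h}g(my/h^2)$, where
\[
g(z)=\sum_{i\ge0}\frac{z^i}{i!\,(i+1)!}=\prod_{i\ge1}\Big(1+\frac{4z}{\zeta_i^2}\Big).
\]
This is the product formula for the Bessel function $J_1$, whose positive zeros are the $\zeta_i$~\cite[Section 15.41]{watson}. The density is thus log-concave. By~\cite{prekopa}, so is its tail integral $H(y)=\Prb(Y_m>y)$ on $[0,\infty)$. With $r=-H'(t)/H(t)>0$, it follows that
\[
H(y)\le H(t)e^{-r(y-t)},\qquad y\ge0 .
\]
If $rt\ge1$, put $c=t-1/r\ge0$. Theorem~\ref{thm:main}(i) gives
\[
\Prb(\tau\ge t)\le r\,\E(\tau-c)_+\le r\int_c^\infty H(y)\,dy\le eH(t).
\]
If $rt<1$, then $1-e^{-m/h}=H(0)\le eH(t)$, so the claimed bound is at least one. This passage from convex order to tails follows the method of~\cite{bentkus}.
\end{proof}

\begin{remark}[\bit{Optimal constants}]
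Part (i) and Fatou's lemma show that the constant $2$ in $\Var\tau\le2hm$ cannot be lowered. As $\lambda\to\infty$, Cram\'er's theorem gives the limit law, divided by $\lambda$, the large-deviation rate $(\sqrt x-1)^2$. Hence $e^{-\ell}$ cannot be replaced by $e^{-c\ell}$ with $c>1$ in either \eqref{eq:upper} or \eqref{eq:lower}. Taking $n=1$ shows that these constants are optimal even for ordinary cover times of reversible chains. When $m\ge h$, part (ii) bounds the probability of missing any deadline by less than five times its value under the extremal law.
\end{remark}

We now return to DSEE. The following lemma makes the numbers $m_j$ explicit up to lower-order terms.

\begin{lemma}[\bit{Expected completion time}]\label{lem:mean}
Let $a_n=(n-1)/\phi_{\min}$. For the uninterrupted run,
\[
a_n\le\E\tau(n)\le\Big(\sqrt{a_n+h}+\sqrt{h\log|\mc X|}\Big)^2 .
\]
\end{lemma}

\begin{proof}
Write $\tau(n)=\max_x\tau_x$, where $\tau_x$ is the completion time of $\{v:v(x)\ge n\}$. The mean return time to $x$ is $1/\phi(x)$, so
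\[
\E\tau_x=\E T_x+1+(n-1)/\phi(x).
\]
This gives the lower bound, and also $\E\tau_x\le a_n+h$. For $z\in(0,1)$, Jensen's inequality and \eqref{eq:mgfupper} with $k=0$ give
\[
\E\tau(n)\le\frac hz\log\sum_x\E e^{z\tau_x/h}\le\frac{h\log|\mc X|}{z}+\frac{a_n+h}{1-z}.
\]
The infimum over $z$ is the stated upper bound.
\end{proof}

\begin{theorem}[\bit{Calendar of the DSEE algorithm}]\label{thm:calendar}
Let $\delta\in(0,1)$ and $\ell_j=\log\big(\pi^2j^2/(3\delta)\big)$. The following statements hold for arbitrary exploitation policies.
\begin{enumerate}
\item[(i)] Under rule W or rule N, with probability at least $1-\delta$, simultaneously for all $j$,
\[
|C_j-m_j|\le2\sqrt{hm_j\ell_j}+2h(j-1+\ell_j).
\]
\item[(ii)] Under rule F, suppose that for all $j$,
\begin{equation}\label{eq:budget}
B_j\ge\Big(\sqrt{m_j+(j-1)h}+\sqrt{h\ell_j}\Big)^2 .
\end{equation}
Then, with probability at least $1-\delta$, every exploration epoch $j$ ends with all counts at least $U_j$.
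\item[(iii)] Conversely, if rule F meets the $j$-th quota on time with probability greater than $1/e$, then
\[
B_j\ge m_j-2\sqrt{hm_j}-(j-1)h .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $j$, and consider first rules N and F. Let exploration epoch $j$ continue forever, and let $X_0,X_1,\ldots$ be the recorded samples. If exploitation took place between $X_{t-1}$ and $X_t$, let $\tilde X_t$ consist of the state that immediately followed $X_{t-1}$ and a fresh uniform action. Otherwise let $\tilde X_t=X_t$. Let $\mc F_t$ contain the whole history up to the choice of $\tilde X_t$ and $X_t$. This is a run with $j-1$ interruptions.

Under rule N, its completion time $\tau(U_j)$ equals $C_j$. Under rule F, the $j$-th quota is met on time exactly when $\tau(U_j)\le B_j$. Since $\sum_j2e^{-\ell_j}=\delta$, Theorem~\ref{thm:main}(iii) and a union bound prove (ii), and (i) for rule N. Inequality \eqref{eq:lower} with $\ell=1$ proves (iii).

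Under rule W, recording always resumes in the state where it stopped. We may therefore generate the process in two stages. First draw an uninterrupted run $X$, with its rewards, to supply the recorded samples. Then draw the exploitation and waiting segments using independent randomness. This gives
\[
C_j=\tau(U_j)+\sum_{i=2}^jW_i,
\]
where $\tau(U_j)$ refers to $X$ and $W_i\ge0$ is the wait in epoch $i$. Since $C_j\ge\tau(U_j)$, the lower bound follows from \eqref{eq:lower} with $k=0$.

For the upper bound, condition on $X$ and on everything before the $i$-th wait. Then $W_i$ is at most the time that a fresh chain needs to sample one given pair. That time is a completion time with mean at most $h$. By \eqref{eq:mgfupper}, the conditional mean of $e^{\theta W_i}$ is at most $\exp\big(h\theta/(1-\theta h)\big)$ for $0\le\theta<1/h$. We integrate out $W_j,\ldots,W_2$ in turn, and then $X$. This shows that $C_j$ satisfies \eqref{eq:mgfupper} with $m=m_j$ and $k=j-1$. Hence it satisfies \eqref{eq:upper}, and the same union bound completes the proof.
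\end{proof}

\begin{remark}[\bit{Announcing the calendar}]
Fix an MDP and $\delta$, and use the parameters of~\cite{gupta}. By time $T$, exploration has taken $\Theta(T^{2/3}\log T)$ steps. Theorem~\ref{thm:calendar}(i) places every epoch boundary up to then within $O\big(T^{1/3}\sqrt{\log T\log\log T}\big)$ of a deterministic date, with or without waiting. These dates depend on the MDP. To announce a calendar beforehand, it suffices to know an upper bound on $h$ and a lower bound on $\phi_{\min}$, and to substitute the bound of Lemma~\ref{lem:mean} into \eqref{eq:budget}. With the true values of $m_j$ and $h$, the sufficient budget in (ii) and the necessary budget in (iii) have ratio tending to one whenever $h(j+\ell_j)=o(m_j)$.
\end{remark}

Gupta and Srivastava also suggest exploration by several agents and planned exploration. Our comparison gives a result for each.

\begin{corollary}[\bit{Several agents}]\label{cor:agents}
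Suppose that $k$ agents run independent copies of the chain from arbitrary starting pairs. Each takes one sample per round, and they pool their counts. Let $R$ be the number of rounds needed to complete a quota. With probability at least $1-2e^{-\ell}$,
\[
|kR-m|\le2\sqrt{hm\ell}+3h(k+\ell).
\]
\end{corollary}

\begin{proof}
Fix an integer $r\ge1$. List the first $r$ samples of each agent in turn, and let the last agent continue forever. With fresh proposals drawn at the start of each segment, this is a run with $k$ interruptions. Its completion time satisfies $\tau\le kr$ if and only if $R\le r$.

Let $t_+$ and $t_-$ be the thresholds in \eqref{eq:upper} and \eqref{eq:lower}. Taking $r=\lceil t_+/k\rceil$ gives $\Prb(kR>t_++k)\le e^{-\ell}$. Taking the largest $r\ge1$ with $kr<t_-$ gives $\Prb(kR<t_-)\le e^{-\ell}$; if there is no such $r$, this probability is zero. The claim follows as in \eqref{eq:window}, since $k\le kh$.
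\end{proof}

Thus the speed-up is asymptotically $k$ whenever $k=o(m/h)$. For cover times of undirected graphs, Alon et al.~\cite[Theorem 14]{alon} bound the expected number of rounds by $(1+o(1))t_{\mathrm{cov}}/k+(3\log k+\omega(1))\thit$. Integrating Corollary~\ref{cor:agents} over $\ell$ replaces the last term by $O(\thit)$.

For planned exploration, let $D$ be the diameter of the MDP. This is the maximum, over ordered pairs of states, of the least expected travel time from the first to the second.

\begin{corollary}[\bit{Fastest planned exploration}]
For a known MDP, a quota and an initial state, let $m^*$ be the least expected completion time over all strategies. Some strategy attains $m^*$, and its completion time satisfies Theorem~\ref{thm:main} with $k=0$, $m=m^*$ and $h=D+1$.
\end{corollary}

\begin{proof}
Let $F^*(s,v)$ be the least expected remaining time from state $s$ with counts $v$. This is a finite value in a control problem with nonnegative costs and finitely many actions. Hence, for $v\notin\mc Q$,
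\[
F^*(s,v)=1+\min_a\sum_{s'}\mathbb P(s'|s,a)F^*(s',v+e_{(s,a)}),
\]
and always choosing a minimizing action is optimal~\cite[Section 7.3]{puterman}.

A strategy can ignore extra counts, so $F^*(s,\cdot)$ is nonincreasing. It can also begin by traveling to $s'$, so $F^*(s,v)\le D+F^*(s',v)$. Under the minimizing strategy, with ties broken deterministically, $n_{t+1}$ is a function of $(s_t,n_t)$. Therefore $f_t=\tilde f_t=F^*(s_t,n_t)$ and $b_t=\min_sF^*(s,n_t)$ satisfy (C1)--(C4) with $h=D+1$. Lemma~\ref{lem:comparison} gives parts (i) and (ii), from which part (iii) was derived.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The exploration epochs of DSEE end at random times, and we determined how variable those times can be. Given the mean and the maximal hitting time, the worst case is a Poisson number of exponential delays, and two-state MDPs approach it. The comparison holds for every finite irreducible chain and every monotone quota. Each interruption adds at most one delay, so DSEE can drop its waiting step and follow a calendar fixed in advance, at a lower-order cost in exploration time.

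\end{document}
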